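# A short proof of the consistency of "shotgun" neuronal connectivity estimation for discrete or dominated observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the main theorem of (Mishchenko 2016), by which maximum likelihood recovers the complete connectivity of a stationary ergodic neuronal population from partial observations. Its hypotheses are a compact parameter set, continuous densities, integrable log-likelihoods, and an independent sampling protocol that covers an identifying set of subpopulations. We give a short proof, with almost sure convergence, by rounding the likelihood curves to finitely many shapes and counting how often each shape occurs. For discrete observations, such as spike counts, and for the stable linear Gaussian model, the published hypotheses suffice. For general densities we also assume that the observed densities are continuous in the parameter and that their logarithms have an integrable upper envelope. Two counterexamples show that the published statement is false in that generality, and that neither added condition can be omitted.

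**Keywords** Functional connectivity · Shotgun sampling · Maximum likelihood · Consistency

## 1 Introduction

Recordings of neuronal activity usually capture only part of a circuit, and input from unrecorded cells can then be mistaken for connections among recorded ones. Shotgun sampling addresses this problem by changing the recorded subpopulation over time and fitting one model to all the partial views (Turaga et al. 2013; Keshri et al. 2013; Soudry et al. 2015). Theorem 1 of (Mishchenko 2016) gives the general justification: if the views identify the connectivity matrix, then the maximum likelihood (ML) estimator is consistent. Which views are identifying is a separate question, studied recently for linear networks in (Simeon 2026).

The proof in (Mishchenko 2016) finds the limit of the average log-likelihood at each fixed parameter. It then appeals to regularity conditions to conclude that the maximizers converge. This last step holds the difficulty, because the maximizer depends on the data. There are three standard ways to carry it out:

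- Prove a uniform law of large numbers, usually under two-sided domination (Ranga Rao 1962; Newey and McFadden 1994).
- Following (Wald 1949), bound the likelihood on a neighborhood of each false parameter and pass to a finite subcover. This is the simplest general argument known to us. See (van der Vaart 1998, Theorem 5.14; Chen 2017), and (Douc et al. 2013; Bücher et al. 2025) for extensions beyond i.i.d. data.
- Prove epi-convergence by Lipschitz regularization (Choirat et al. 2003; Feinberg et al. 2022).

In this paper we instead reduce the step to taking the limit of a finite sum. We round the negative log-likelihood curve of each observation down to one of finitely many fixed continuous functions. The rounded average then depends on the data only through finitely many relative frequencies, so it can be evaluated directly along the estimates.

The ingredients are classical. The closest earlier arguments are Wald's, which also bounds the likelihood from one side only, and the analysis of multinomial data through frequencies in (Rao 1958). Approximating random functions by finitely-valued ones goes back to (Mourier 1953). Approximation from below by members of a fixed countable family is standard in the theory of Young measures, see for example (Balder 2000). Our contribution is to combine these devices into a short and complete proof.

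One qualification is needed. Read literally for arbitrary densities, the published theorem is false, for the reason found in (Bahadur 1958; Ferguson 1982). We prove it under an additional condition, (A4) below, which the classical ML regularity conditions imply. For discrete observations and for the stable linear model, (A4) follows from the published hypotheses, so there we obtain the theorem exactly as published.

Section 2 sets up the problem and lists the facts that we use. Section 3.1 proves the theorem, Section 3.2 verifies (A4) in the two cases just named, and Section 3.3 states the counterexamples, which are constructed in Appendix A. Section 4 compares the proof with earlier ones.

## 2 Materials and methods

### 2.1 The shotgun estimation problem

Let $\mathcal X_t$ be the activity of $N$ neurons in time bin $t$. Its distribution depends on a connectivity parameter in a subset $\mathfrak W$ of a Euclidean space. We write $\mathcal W$ for the true parameter and $V$ for a candidate. Probabilities and expectations refer to $\mathcal W$ unless another parameter is named.

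Fix $k\ge0$. Under each $V$ the activity is stationary, and the window $\mathcal X_{t:t+k}=(\mathcal X_t,\dots,\mathcal X_{t+k})$ has a density $P(\mathcal X_{t:t+k}|V)$. Densities are taken with respect to a fixed product of $\sigma$-finite measures, one for each neuron and bin. We call the observations *discrete* if the measures on the observed coordinates are counting measures on countable sets.

A *pattern* $s$ is a $(k+1)$-tuple of sets of neurons, so there are finitely many patterns. We write $X_{|s}$ for the part of a window selected by $s$, and $P(X_{|s}|V)$ for its marginal density.

The neurons observed in bin $t$ form a random set $S_t$. As in the construction of (Mishchenko 2016, Appendix C), the protocol $S=\{S_t\}$ is independent of the activity, and its law does not involve the parameter. Let $P(s)$ be the probability that $S_{t:t+k}=s$, and let $\mathbf S'=\{s:P(s)>0\}$.

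The *record* at time $t$ consists of the pattern and the activity seen through it,
$$Z_t=(S_{t:t+k},\,X_{t:t+k|S_{t:t+k}}).$$
Under $V$ it has the probability density
$$p_V(s,x)=P(s)\,P(X_{|s}=x\,|\,V)$$
with respect to a measure $\nu$, the sum over $s$ of the corresponding reference measures. The estimator of (Mishchenko 2016) is
$$\hat{\mathcal W}_T\in\arg\max_{V\in\mathfrak W}L_T(V),\qquad L_T(V)=\sum_{t=1}^T\log p_V(Z_t).\tag{1}$$

### 2.2 Standard facts

Besides the monotone and dominated convergence theorems, we use two facts.

*The ergodic theorem* (Birkhoff 1931). If $(Z_t)$ is stationary and ergodic and $E|\varphi(Z_1)|<\infty$, then $T^{-1}\sum_{t\le T}\varphi(Z_t)\to E\varphi(Z_1)$ almost surely. It applies to the records whenever $(\mathcal X_t,S_t)$ is stationary and ergodic, since $Z_t$ is a fixed function of a window of that process.

*The Weierstrass theorem.* A continuous real function on a compact subset of a Euclidean space is a uniform limit of polynomials with rational coefficients. By subtracting small rational constants, these can be taken to lie below the function.

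## 3 Results

### 3.1 Consistency of the shotgun estimator

We use the two notions introduced in (Mishchenko 2016).

**Definition 1** A set of patterns $\mathbf S$ is *uniquely identifying* if any two distinct parameters give different distributions to $X_{|s}$ for some $s\in\mathbf S$.

**Definition 2** A set of patterns $\mathbf S'$ *completely covers* $\mathbf S$ if each pattern of $\mathbf S$ is contained, bin by bin, in a pattern of $\mathbf S'$.

Conditions (A1)–(A3) below are the published ones, and (A4) is the addition.

**Theorem 1** *In the setting of Section 2.1, let $(\mathcal X_t,S_t)$ be stationary and ergodic, and let $\mathbf S'$ completely cover a uniquely identifying set $\mathbf S$. Assume that:*

*(A1) $\mathfrak W$ is compact;*

*(A2) the densities $P(\mathcal X_{t:t+k}|V)$ are continuous in $V$;*

*(A3) $E|\log P(X_{|s}|V)|<\infty$ for all $V$ and $s$;*

*(A4) (a) almost surely, $V\mapsto p_V(Z_1)$ is finite and continuous, and (b) $E\log G(Z_1)<\infty$, where $G(z)=\max\{1,\sup_V p_V(z)\}$.*

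*Then, almost surely, every sequence of maximizers (1) converges to $\mathcal W$. In particular, the ML estimator is consistent.*

*Proof* Define the loss curves
$$h_t(V)=\log G(Z_t)-\log p_V(Z_t).$$
Outside a null set, all of them are continuous maps from $\mathfrak W$ to $[0,\infty]$. The estimate $\hat{\mathcal W}_T$ minimizes $\sum_{t\le T}h_t$, and $Eh_1(\mathcal W)<\infty$ by (A3) and (A4).

*Rounding.* Let $g_1=0,g_2,g_3,\dots$ list the polynomials with rational coefficients, and put
$$h_t^m=\max\{g_j:\ j\le m,\ g_j\le h_t\text{ on all of }\mathfrak W\}.\tag{2}$$
The Weierstrass theorem, applied to $\min(h_t,a)$ for each $a>0$, shows that $0\le h_t^m\uparrow h_t$ pointwise as $m\to\infty$. For fixed $m$, the curve $h_t^m$ is determined by $Z_t$ and belongs to a fixed finite set $F_m$ of continuous real functions. (It depends measurably on $Z_t$, as does $G$, because continuity lets us restrict $V$ to a countable dense set.)

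*Counting.* Let $\pi_T^m(f)$ be the fraction of times $t\le T$ with $h_t^m=f$. By the ergodic theorem, almost surely,
$$\frac1T\sum_{t\le T}h_t(\mathcal W)\to Eh_1(\mathcal W),\qquad \pi_T^m(f)\to\Pr(h_1^m=f)\quad\text{for all }m\text{ and }f\in F_m.$$
Fix such a realization, and suppose that $\hat{\mathcal W}_T\to V$ along a subsequence. From now on $V$ is a fixed point of $\mathfrak W$. Since $h_t^m\le h_t$ and $\hat{\mathcal W}_T$ is a minimizer,
$$\sum_{f\in F_m}\pi_T^m(f)\,f(\hat{\mathcal W}_T)=\frac1T\sum_{t\le T}h_t^m(\hat{\mathcal W}_T)\le\frac1T\sum_{t\le T}h_t(\mathcal W).\tag{3}$$
The sum on the left has finitely many terms, each of which converges along the subsequence. Hence $Eh_1^m(V)\le Eh_1(\mathcal W)$. Letting $m\to\infty$, monotone convergence gives
$$Eh_1(V)\le Eh_1(\mathcal W)<\infty.\tag{4}$$

*Identification.* Put $r=p_V(Z_1)/p_{\mathcal W}(Z_1)$. By (4), $E\log r\ge0$, while $Er\le\int p_V\,d\nu=1$. Thus $E(r-1-\log r)\le0$. The integrand is positive unless $r=1$, so $r=1$ almost surely. As both densities have total mass one, $p_V=p_{\mathcal W}$ holds $\nu$-almost everywhere.

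Therefore $V$ and $\mathcal W$ give the same distribution to $X_{|s}$ for every $s\in\mathbf S'$. Taking marginals, the same holds for every $s\in\mathbf S$, and so $V=\mathcal W$. A sequence in a compact set whose only limit point is $\mathcal W$ converges to $\mathcal W$. □

The source also allows models that are identifiable only up to classes of equivalent parameters. If $\mathbf S$ separates only these classes, the proof places every limit point in the class of $\mathcal W$. The distance from $\hat{\mathcal W}_T$ to that class then tends to zero.

The proof uses (A3) only at the true parameter. It also applies to any estimates with $L_T(\hat{\mathcal W}_T)\ge L_T(\mathcal W)-o(T)$, since this adds only $o(1)$ to the right side of (3).

### 3.2 Models in which the published hypotheses suffice

The classical conditions for ML consistency ask that the densities of the data be continuous in the parameter and that $E\sup_V|\log p_V(Z_1)|<\infty$ (Newey and McFadden 1994, Theorem 2.5). These imply (A4). In the two types of model studied in (Mishchenko 2016), nothing needs to be added to the published hypotheses.

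**Corollary 1** *Theorem 1 holds without assuming (A4) in each of the following cases:*

*(i) the observations are discrete, as in the spiking generalized linear models;*

*(ii) the model is $\mathcal X_{t+1}=V\mathcal X_t+\epsilon_t$ with i.i.d. standard normal noise, and every $V\in\mathfrak W$ has spectral radius below one.*

*Proof* We verify (A4) in each case.

(i) Let $V_n\to V$, and let $q_n$ and $q$ be the corresponding window densities. By (A2) and dominated convergence,
$$\int|q_n-q|=2\int(q-q_n)^+\to0,$$
which is the argument of (Scheffé 1947). The probability of each event $\{X_{|s}=x\}$ is therefore continuous in $V$, which gives (a). Probabilities are at most one, so $G=1$, which gives (b).

(ii) The stationary covariance solves $\Sigma=I+V\Sigma V^\top$. This linear system for $\Sigma$ is nonsingular because $V\otimes V$ has spectral radius below one. Hence $\Sigma$ is continuous in $V$, and $\Sigma\succeq I$.

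The window is an invertible linear image of $(\mathcal X_t,\epsilon_t,\dots,\epsilon_{t+k-1})$. It is thus centered Gaussian, with a positive definite covariance that is continuous in $V$. By (A1), the principal minors of that covariance are bounded away from zero. All the observed densities are therefore continuous in $V$ and uniformly bounded. □

In case (i) the Weierstrass theorem is not needed either. List the records of positive probability as $z_1,z_2,\dots$, and replace (2) by
$$h_t^m=h_t\cdot\mathbf 1\{Z_t\in\{z_1,\dots,z_m\}\}.$$
These curves are finite by (A3), and the rest of the proof is unchanged.

### 3.3 Failure of the published statement for general densities

Condition (A3) controls one parameter at a time, so it allows the estimator to place a tall spike of density on a single observation. Condition (A2) concerns the complete densities, whose continuity can be lost when continuous hidden activity is integrated out. Either effect can destroy consistency.

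**Theorem 2** *There is a model satisfying every hypothesis of Theorem 1 except (A4b), and another satisfying every hypothesis except (A4a). In each of them, almost surely, all ML estimates are at distance at least $1/2$ from $\mathcal W$ for all large $T$.*

*Proof* Both models are constructed in Appendix A. □

## 4 Discussion and conclusions

We have proved the consistency theorem of (Mishchenko 2016) as published for discrete observations and for the stable linear model, and under (A4) for general densities. By Theorem 2, the unrestricted published statement cannot be proved. The counterexamples are artificial, and by Corollary 1 they do not affect the theorem's use in linear and spiking models.

The simplification lies in the passage from fixed parameters to the estimator. Wald's argument chooses a neighborhood and a likelihood margin for each false parameter. It then extracts a finite subcover outside each ball around the truth, applies the law of large numbers to the local suprema, and combines the margins. Here these steps are replaced by the rounding (2) and the single inequality (3). The ergodic theorem is applied only to relative frequencies and to the loss at the true parameter. No uniform law of large numbers, epi-convergence theorem or argmax theorem is invoked.

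The price is one use of the Weierstrass theorem, which concerns a single deterministic function and is unnecessary for spike counts. Like the published proof, the argument gives no rate of convergence, and it does not say which sets of patterns are identifying.

## Appendix A: Construction of the counterexamples

**Theorem 2 (restated)** *There is a model satisfying every hypothesis of Theorem 1 except (A4b), and another satisfying every hypothesis except (A4a). In each of them, almost surely, all ML estimates are at distance at least $1/2$ from $\mathcal W$ for all large $T$.*

*Proof* In both models $k=0$, the activity is i.i.d. in time, and the protocol always observes the first neuron alone. Stationarity, ergodicity and independence are thus immediate. We take $\mathbf S=\mathbf S'$, so identification means that the observed distributions are distinct. The parameter is a scalar $v$, which may be read as the matrix $vI$. Activities lie in $(0,1]$, with Lebesgue measure as reference. We write $X_t$ for the observed value.

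*First model.* This is a variant of the example of (Ferguson 1982). Let $N=1$, $\mathfrak W=[0,\tfrac12]\cup\{1\}$ and $\mathcal W=1$. Put $p_1(x)=1$ and $p_0(x)=\tfrac12+x$. For $0<v\le\tfrac12$, put
$$p_v(x)=(1-v)\,p_0(x)+\frac{v}{\delta_v}\Big(1-\frac{|x-v|}{\delta_v}\Big)^+,\qquad \delta_v=v\,e^{-1/v^2}.$$
The second term is a triangular spike of mass $v$, supported inside $(0,2v)$, so $p_v$ is a density.

For fixed $x$ the spike vanishes once $v\le x/2$. Thus $p_v(x)$ is continuous at $v=0$, and continuity elsewhere is clear. This gives (A2) and (A4a). Each density is bounded above and is at least $1/4$, which gives (A3).

The densities are continuous in $x$ and distinct. Indeed, $p_0$ and $p_1$ are different affine functions, and every other $p_v$ has its only concave corner at $x=v$.

Let $T\ge3$ and $M=\min_{t\le T}X_t$. If $M\le T^{-2/3}$, then $M\in(0,\tfrac12]$ is an admissible parameter and $p_M(M)\ge e^{1/M^2}$. Consequently
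$$L_T(M)\ge M^{-2}-T\log4\ge T^{4/3}-T\log4>0=L_T(1),$$
so every maximizer lies in $[0,\tfrac12]$. The event $M>T^{-2/3}$ has probability $(1-T^{-2/3})^T\le e^{-T^{1/3}}$, which is summable in $T$. The Borel–Cantelli lemma gives the claim.

*Second model.* Let $N=2$, with observed activity $x$ and hidden activity $y$. For $j=3,4,\dots$ in turn, list all unions of $j$ of the $j^2$ intervals $((i-1)/j^2,\,i/j^2]$. Call the resulting sequence $A_1,A_2,\dots$. Its lengths $a_n$ are at most $1/3$ and tend to zero. Every finite subset of $(0,1]$ lies in some $A_n$.

Put $c_n=(1-2a_n)/(1-a_n)$, so that $\tfrac12\le c_n<1$ and $c_n\to1$. Let $\mathfrak W=\{0,2\}\cup\{1/n:n\ge1\}$ and $\mathcal W=2$. Define the complete densities by $q_0=1$, $q_2(x,y)=\tfrac12+x$, and
$$q_{1/n}(x,y)=c_n+(2-c_n)\,n\,\mathbf 1\{x\in A_n,\ y\le1/n\}.$$
The last has total mass $c_n+(2-c_n)a_n=1$.

For fixed $(x,y)$ and $n>1/y$ we have $q_{1/n}(x,y)=c_n\to q_0(x,y)$. Since $0$ is the only accumulation point of $\mathfrak W$, (A2) holds. Each complete density is bounded above and away from zero, and so are its marginals, which gives (A3).

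The observed densities are $p_0=1$, $p_2(x)=\tfrac12+x$, and $p_{1/n}$, which equals $2$ on $A_n$ and $c_n$ elsewhere. They define distinct distributions. All are at most $2$, so (A4b) holds.

For any sample, some $A_n$ contains $X_1,\dots,X_T$. Then $L_T(1/n)=T\log2$, the largest possible value, whereas $L_T(2)\le T\log\tfrac32$. Thus maximizers exist for every $T$, and all of them lie in $[0,1]$, at distance at least $1$ from $\mathcal W$. □
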